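\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{fullpage,enumerate}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}

\newcommand{\dtv}{\mathrm{d}_\mathrm{TV}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mrnd}{\mathcal{M}_{\mathrm{RND}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tH}{\widetilde H}
\def\epsilon{\varepsilon}

\begin{document}

\title{Systematic scan for $H$-colourings of the path:\\
the optimal block size and a trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systematic scan with heat-bath block updates for $H$-colourings of the
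$n$-vertex path, where $H$ is a fixed connected graph with $q$ vertices. Pedersen
showed that one particular scan, whose blocks have more than $q^{4q}$ sites, mixes
in $O(\log n)$ scans. We prove this bound for every bounded covering of the path by
blocks of at least $q-1$ sites, scanned in \emph{any order}. The value $q-1$ is
optimal for every $q\ge3$, since blocks of $q-2$ sites can require $\Omega(n^2)$
scans. For smaller blocks we prove a trichotomy. For every $H$ and every
$\ell\ge1$, a scan of all intervals of $\ell$ sites has mixing time $O(\log n)$,
$\Theta(n)$ or $\Omega(n^2)$. Which case holds is determined by a combinatorial
property of the walks of $H$ and does not depend on the order, and all three cases
occur for every $\ell$. In particular we characterise the graphs for which
single-site scan mixes in $O(\log n)$ scans. The same trichotomy holds for random
updates.
\end{abstract}

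\section{Introduction}

Spin systems with hard constraints are conveniently described by graph
homomorphisms. Given a graph $H=(C,E)$, possibly with loops, an
\emph{$H$-colouring} of a graph $G$ gives each vertex of $G$ a \emph{colour} from
$C$ in such a way that neighbours in $G$ receive neighbours in $H$. The vertices of
$G$ are called \emph{sites}. A clique $H$ gives proper colourings, an edge with one
loop gives independent sets, and a star or a four-vertex path with all loops present
gives the Widom--Rowlinson or the Beach model. For most $H$ it is hard to count
$H$-colourings of general graphs, as Dyer and Greenhill~\cite{DG} showed, and such
models are usually explored by simulating a Markov chain.

A \emph{random update} chain recolours a randomly chosen site, or block of sites, at
each step. A \emph{systematic scan} goes through a list of blocks in a fixed order,
and its mixing time is counted in passes through the list. The designer of a scan
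has to choose the blocks and their order, and would like to know which of these
choices matter. We consider this question when $G$ is the $n$-vertex path and $H$ is
an arbitrary fixed graph with $q$ vertices.

Dyer, Goldberg and Jerrum~\cite{DGJ} analysed the single-site Metropolis scan of the
path from left to right. For proper colourings they found a mixing time of
$\Theta(\log n)$ scans with four or more colours and $\Theta(n^2\log n)$ scans with
three. For general $H$ they obtained $O(n^5)$ scans. Pedersen~\cite{Ped} showed that
block updates bring this down to $O(\log n)$ scans for every $H$. His blocks have
more than $q^{4q}$ sites, overlap by half their length, and must be taken from left
to right. He obtained arbitrary orders, with smaller blocks, only when any two
colours have a common neighbour, and showed that his unweighted Dobrushin argument
goes no further. To our knowledge these are still the best bounds for general $H$.

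Later work has derived bounds for scans from properties of the stationary
distribution. Blanca, Caputo, Sinclair and Vigoda~\cite{BCSV} treat arbitrary orders
for monotone systems with strong spatial mixing. Blanca and Rafid~\cite{BR} recently
proved that single-site scan mixes in $O(\log n)$ scans in any order if the
distribution has bounded degree and bounded marginals, satisfies approximate
tensorisation of entropy, and remains connected under single-site changes after any
pinning. These hypotheses fail for some $H$, such as the triangle. They leave open
which graphs $H$ mix quickly, and how large the blocks must be for the others.

In this paper we answer both questions. In Section~\ref{sec:q} we show that blocks
of $q-1$ sites give $O(\log n)$ scans for every $H$, in any order, and whether or not
the blocks overlap. In Section~\ref{sec:any} we take an arbitrary block size, divide
the graphs $H$ into three types, and prove upper bounds of $O(\log n)$ and $O(n)$
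scans for the first two. Section~\ref{sec:lower} gives lower bounds, which separate
the three types and show that $q-1$ cannot be reduced. Section~\ref{sec:random}
carries the classification over to random updates.

\subsection{Preliminaries and statement of results}

Let $H=(C,E)$ be connected, with $q\ge2$ colours. We write $[a,b]$ for
$\{a,\dots,b\}$ and $V=[1,n]$ for the set of sites. An $H$-colouring of the path is a
walk $x_1\dots x_n$ in $H$. If $H$ is not bipartite, $\Omega$ is the set of all of
them. If $H$ is bipartite with classes $C_1$ and $C_2$, no local update changes the
class of $x_1$, so as in~\cite{DGJ,Ped} we let $\Omega$ consist of the colourings
with $x_1\in C_1$. Let $\pi$ be uniform on $\Omega$. For a chain $\M$ with transition
matrix $P$, and $0<\epsilon<1$, put
\[
\Mix(\M,\epsilon)=\min\Bigl\{t:\max_{x\in\Omega}\dtv(P^t(x,\cdot),\pi)\le\epsilon\Bigr\},
\]
where $\dtv$ is total variation distance. For an interval $I\subseteq V$, the
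\emph{heat-bath update} $P_I$ replaces $x$ by a uniformly random element of $\Omega$
that agrees with $x$ outside $I$.

\begin{defn}
A \emph{scan} $\M$ is a list of intervals $\Theta_1,\dots,\Theta_m$, called
\emph{blocks}, whose union is $V$. Its transition matrix is $P_1\cdots P_m$, where
$P_k=P_{\Theta_k}$. It is \emph{$L$-bounded} if each block has at most $L$ sites and
each site lies in at most $L$ blocks of the list. An \emph{$\ell$-scan} lists each of
the $n-\ell+1$ intervals of $\ell$ sites once, in an arbitrary order.
\end{defn}

Thus an $\ell$-scan is $\ell$-bounded, and a $1$-scan is a single-site scan.
Throughout, $K$ and $\gamma$ denote positive constants, which may change from one
statement to the next. They depend only on $H$ and on $L$ or $\ell$, never on the
order, and $n$ is assumed large in terms of the same data. We do not estimate these
constants.

\begin{thm}\label{thm:q}
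\begin{enumerate}[(a)]
\item Let $H$ be any connected graph with $q$ colours. Every $L$-bounded scan $\M$
whose blocks all have at least $q-1$ sites satisfies
\[
\Mix(\M,\epsilon)\le K\log(n\epsilon^{-1}).
\]
\item For each $q\ge3$ there is a connected graph with $q$ colours for which every
$L$-bounded scan $\M$ whose blocks all have at most $q-2$ sites satisfies
$\Mix(\M,1/4)\ge\gamma n^2$.
\end{enumerate}
\end{thm}

\begin{rem*}
The scans in both of the $O(\log n)$ theorems of~\cite{Ped} satisfy the hypothesis of
part~(a). So does a partition of the path into bounded blocks of at least $q-1$
sites.
\end{rem*}

A particular $H$ may allow much smaller blocks. To say when, we need some terms for
walks $w=w_0\dots w_r$ in $H$; the length of this walk is $|w|=r$. A \emph{backtrack}
is a subwalk $cdc$, and \emph{deleting} it means replacing it by $c$. An
\emph{$\ell$-move} turns $w$ into another walk of the same length by changing colours
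within at most $\ell$ consecutive positions of $[1,r-1]$. Two walks are
\emph{$\ell$-homotopic} if they are joined by a sequence of $\ell$-moves and of
insertions and deletions of backtracks. A walk is \emph{$\ell$-taut} if neither it nor
any walk reachable from it by $\ell$-moves contains a backtrack. A shortest walk in a
homotopy class is taut, so every $H$ has exactly one of the following types.

\begin{defn}
For block size $\ell$, the graph $H$ has
\begin{itemize}
\item \emph{type I} if it has finitely many $\ell$-taut walks;
\item \emph{type II} if it has infinitely many $\ell$-taut walks but finitely many
$\ell$-homotopy classes;
\item \emph{type III} if it has infinitely many $\ell$-homotopy classes.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:tri}
Let $H$ be any connected graph, let $\ell\ge1$, and let $\M$ be any $\ell$-scan.
\begin{enumerate}[(i)]
\item If $H$ has type I then $\Mix(\M,\epsilon)\le K\log(n\epsilon^{-1})$.
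\item If $H$ has type II then $\gamma n\le\Mix(\M,1/4)\le Kn$.
\item If $H$ has type III then $\Mix(\M,1/4)\ge\gamma n^2$.
\end{enumerate}
\end{thm}

We do not determine the exact order in case~(iii).

\begin{rem*}
All three types occur for every $\ell$. Trees have type~I. So does a path with all
loops present: a $1$-move exchanges a loop step with a neighbouring step, so a taut
walk has at most one loop step and never reverses direction. Hence single-site scan
for the Beach model mixes in $O(\log n)$ scans in any order. The cycle of length
$2\ell+4$ has type~III, as we shall see in the proof of Theorem~\ref{thm:q}(b).

For type~II take copies $0,\dots,\ell$ of that cycle, join corresponding vertices of
consecutive copies, and join one new vertex to alternate vertices of copy $\ell$.
This is a plane graph whose bounded faces are $4$-cycles. A $1$-move pushes a walk
across such a face, so any two walks with the same ends are homotopic. On the other
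hand, an arc of copy $0$ with at most $\ell+1$ edges is the only walk of its length
between its ends. A walk that keeps going round copy $0$ is therefore taut.
\end{rem*}

\begin{rem*}
Homotopy of walks was applied to single-site recolouring by Wrochna~\cite{Wro}. For
$\ell=1$, type~III means that the \emph{square cover} of $H$ is infinite. Gangloff,
Hellouin de Menibus and Oprocha~\cite{GHO} introduced this cover to prove a dichotomy
for gluing $H$-colourings of $\mathbb Z^2$, and with Chandgotia~\cite{CGHO} they showed
that its finiteness is undecidable. By Theorem~\ref{thm:tri}, no algorithm can decide
from $H$ whether single-site scan mixes in $O(n)$ scans. Type~II is akin to the
jamming, for lack of free space, that Balasubramanian et al.~\cite{BGKL} found in
dynamics on words in a group.
\end{rem*}

Next we show that the logarithm cannot be removed for the usual orders. The theorem
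covers every single-site scan, and the scan used for general $H$ in~\cite{Ped}. For
the two excluded families $\pi$ is a product measure and one scan suffices.

\begin{thm}\label{thm:log}
Suppose that $H$ is neither complete bipartite nor complete with all loops. Let $\M$
be an $L$-bounded scan whose blocks are either pairwise disjoint or listed in
non-decreasing order of their left ends. Then $\Mix(\M,1/4)\ge\gamma\log n$.
\end{thm}

Finally, let $\Mrnd$ be the chain that at each step applies a heat-bath update to a
uniformly random interval of $\ell$ sites. Pedersen~\cite{Ped} proved an $O(n\log n)$
bound for a chain of this kind with $\ell>q^{4q}$.

\begin{thm}\label{thm:random}
For every connected $H$ and every $\ell\ge1$, $\Mix(\Mrnd,1/4)$ is $O(n\log n)$,
$\Theta(n^2)$ or $\Omega(n^3)$ according as $H$ has type I, II or III. The first case
holds whenever $\ell\ge q-1$.
\end{thm}

\subsection{Review of proof techniques}

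If $H$ is not bipartite we replace it by $H\times K_2$, the connected bipartite graph
on $C\times\{1,2\}$ in which $(c,1)$ and $(d,2)$ are adjacent when $cd\in E$. Dropping
second coordinates identifies the two state spaces and all their heat-bath updates.
Each walk of $H$ has two lifts, and moves and backtracks correspond, so the type is
unchanged. \emph{From now on $H$ is connected and bipartite, and $q\ge2$ is an upper
bound on the size of each of its two classes.}

In place of coupling we use functional inequalities. This subsection adapts two known
methods to our setting, with proofs. The later sections rest on the fact that a
backtrack can be carried along the path by single-site changes, and so provides room
for changes elsewhere.

\subsubsection{Functional inequalities and systematic scan}

Norms and inner products are those of $L^2(\pi)$, on which each $P_I$ is an orthogonal
projection. For $f\ge0$ let $\Ent f=\pi[f\log f]-\pi[f]\log\pi[f]$. Given a scan, put
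\[
\Dir(g)=\sum_{k=1}^m\|g-P_kg\|^2,
\]
which does not depend on the order. Two blocks \emph{touch} if their union is an
interval. Updates of blocks that do not touch commute.

The variance case of the next lemma is the detectability lemma as proved by Anshu,
Arad and Vidick~\cite{AAV}. Blanca and Rafid~\cite{BR} use the same peeling argument
for single-site scans, for both variance and entropy. We run it in the Hellinger
distance, which accommodates overlapping blocks and needs no connectivity assumption.

\begin{lem}\label{lem:scan}
Let $\M$ be $L$-bounded. The constants $K'$ below depend only on $K$, $L$ and $q$.
\begin{enumerate}[(a)]
\item If $\Ent f\le K\Dir(\sqrt f)$ for all $f\ge0$, then
$\Mix(\M,\epsilon)\le K'\log(n\epsilon^{-1})$.
\item If $\Var f\le K\Dir(f)$ for all $f$, then $\Mix(\M,1/4)\le K'n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(\Phi,\alpha)$ be $(\Ent,1/2)$ in case (a) and $(\Var,1)$ in case (b). For
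probability densities $f,f'$ with respect to $\pi$ let
$h(f,f')=\|f^\alpha-(f')^\alpha\|$. Then
\begin{gather}
h(P_kf,P_kf')\le h(f,f'),\label{eq:contract}\\
\|f^\alpha-P_k(f^\alpha)\|^2\le h(f,P_kf)^2\le\Phi(f)-\Phi(P_kf).\label{eq:drop}
\end{gather}
For $\alpha=1$ these are properties of orthogonal projections. For $\alpha=1/2$,
\eqref{eq:contract} follows from $P_k\sqrt{ff'}\le\sqrt{P_kf\,P_kf'}$. The first
inequality of \eqref{eq:drop} holds because $\sqrt{P_kf}$ is in the range of $P_k$. The
second holds because $\log u\ge2(1-u^{-1/2})$ gives
\[
\Ent f-\Ent P_kf=\pi[f\log(f/P_kf)]\ge2\pi\bigl[f-\sqrt{f\,P_kf}\bigr]=h(f,P_kf)^2 .
\]

Let $f_0$ be the density at the start of a scan. The density after $j$ updates is
$f_j=P_jf_{j-1}$. Put $h_j=h(f_{j-1},f_j)$. Fix $k$ and put $a_j=h(f_j,P_kf_j)$, so that
$a_k=0$. If $\Theta_j$ does not touch $\Theta_k$, then $a_j\le a_{j-1}$ by commutation and
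\eqref{eq:contract}. Otherwise $a_j\le a_{j-1}+2h_j$ by the triangle inequality and
\eqref{eq:contract}. So $h(f_m,P_kf_m)$ is at most twice the sum of $h_j$ over the
blocks touching $\Theta_k$. Each block touches at most $L(L+2)\le3L^2$ blocks, and
Cauchy--Schwarz and \eqref{eq:drop} give
\[
K^{-1}\Phi(f_m)\le\Dir(f_m^\alpha)\le36L^4\sum_jh_j^2\le36L^4\bigl(\Phi(f_0)-\Phi(f_m)\bigr).
\]
Each scan therefore divides $\Phi$ by at least $1+1/(36KL^4)$. The density of a point
mass has entropy at most $n\log q$ and variance at most $q^n$. The lemma follows from
$(\pi|f-1|)^2\le\Var f$ and Pinsker's inequality $(\pi|f-1|)^2\le2\Ent f$.
\end{proof}

\subsubsection{Spatial mixing and entropy}

Let $A$ be the adjacency matrix of $H$, with largest eigenvalue $\lambda$ and positive
unit eigenvector $\psi$. By the Perron--Frobenius theorem $\pm\lambda$ are simple and
all other eigenvalues are smaller in modulus. So for some $\kappa_0\in(0,1)$,
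\begin{equation}\label{eq:PF}
A^r(c,d)=2\lambda^r\psi(c)\psi(d)\bigl(1+O(\kappa_0^r)\bigr)
\end{equation}
whenever $r$ has the parity of the distance from $c$ to $d$.

\begin{lem}\label{lem:spatial}
There are $\kappa<1$ and $r_0$, depending only on $H$, with the following property. Let
$\mu=P_{[a,b]}(x,\cdot)$, let $a\le i<j\le b$ with $j-i\ge r_0$, and let $U$ and $W$ be the
colourings of $[a,i]$ and $[j,b]$. Then for all $u,w$,
\[
|\mu(U=u,W=w)-\mu(U=u)\mu(W=w)|\le\kappa^{j-i}\mu(U=u)\mu(W=w).
\]
\end{lem}

\begin{proof}
The joint probability is a function of $u$, times a function of $w$, times
$A^{j-i}(u_i,w_j)$. By \eqref{eq:PF} it equals $F(u)G(w)(1+O(\kappa_0^{j-i}))$ for some
$F,G\ge0$. Sum over $u$, over $w$ and over both, and take any $\kappa\in(\kappa_0,1)$.
\end{proof}

Let $\Ent_If=\Ent f-\Ent P_If$. This is the average, over $x$ drawn from $\pi$, of the
entropy of $f$ under $P_I(x,\cdot)$. The next lemma is the one-dimensional case of the
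recursion of Cesi~\cite{Cesi} and Dai Pra, Paganoni and Posta~\cite{DPP}.

\begin{lem}\label{lem:recursion}
There is $R_0=R_0(H)$ such that the following holds for $R_0\le R\le n$. Let $f\ge0$ and
$e_1,\dots,e_n\ge0$, and write $e(I)=\sum_{i\in I}e_i$. If $\Ent_If\le e(I)$ for all
intervals with $R\le|I|\le3R$, then $\Ent f\le2e(V)$.
\end{lem}

\begin{proof}
Let $J$ be a proper initial segment and $J'$ a proper final segment of an interval $I$,
overlapping in $s\ge r_0$ sites. We first show that
\begin{equation}\label{eq:two}
(1-2\kappa^s)\,\Ent_If\le\Ent_Jf+\Ent_{J'}f.
\end{equation}
It is enough to work under one measure $\mu=P_I(x,\cdot)$, with $\mu[f]=1$. Put $g=P_Jf$
and $g'=P_{J'}f$. Using $\log u\le u-1$, Lemma~\ref{lem:spatial} and Pinsker's inequality
in turn,
\begin{align*}
\Ent_\mu g+\Ent_\mu g'-\Ent_\mu f&=\mu[f\log(gg'/f)]\le\mu[(g-1)(g'-1)]\\
&\le\kappa^s\,\mu|g-1|\;\mu|g'-1|\le\kappa^s(\mu|f-1|)^2\le2\kappa^s\Ent_\mu f.
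\end{align*}
This rearranges to \eqref{eq:two}.

Now we show by induction on $N=|I|\ge R$ that $\Ent_If\le(2-40/\sqrt N)\,e(I)$. For
$N\le3R$ this follows from the hypothesis, provided $R_0\ge1600$. For $N>3R$ let
$s=\lfloor\sqrt N/2\rfloor$. Since $s^2\le N/4$, we can choose $s$ pairs $(J,J')$ as above,
with pairwise disjoint overlaps of $s$ sites and with $N/3\le|J|,|J'|\le2N/3$. By
induction the right side of \eqref{eq:two} is at most
$(2-48/\sqrt N)(e(I)+e(J\cap J'))$. Averaging over the pairs gives, for large $R_0$,
\[
\Ent_If\le\frac{1+1/s}{1-2\kappa^s}\Bigl(2-\frac{48}{\sqrt N}\Bigr)e(I)
\le\Bigl(1+\frac3{\sqrt N}\Bigr)\Bigl(2-\frac{48}{\sqrt N}\Bigr)e(I)
\le\Bigl(2-\frac{40}{\sqrt N}\Bigr)e(I).
\]
Taking $I=V$ finishes the proof.
\end{proof}

\section{$H$-colourings of the path with blocks of $q-1$ sites}\label{sec:q}

In this section we prove Theorem~\ref{thm:q}(a). We first reduce it to a question of
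connectivity. Fix a scan and an interval $I$. A \emph{step in $I$} leads from one
colouring to another that differs from it only inside $I\cap\Theta_k$, for some $k$. As
the blocks cover $V$, every valid change of a single site of $I$ is a step. The
\emph{$I$-class} of $x$ is the set of colourings reachable from $x$ by steps in $I$. Let
$Q_I$ be the orthogonal projection that averages over $I$-classes. We call $I$
\emph{linked} if $Q_I=P_I$, that is, if any two colourings that agree outside $I$ lie in
the same $I$-class.

\begin{lem}\label{lem:compare}
For every interval $I$ and function $g$,
\[
\|g-Q_Ig\|^2\le2q^{3|I|}\sum_{k:\,\Theta_k\cap I\ne\emptyset}\|g-P_kg\|^2.
\]
\end{lem}

\begin{proof}
Let $S$ be an $I$-class, so that $|S|\le q^{|I|}$. Let $\Sigma$ be the sum of
$(g-P_kg)(z)^2$ over $z\in S$ and over the blocks meeting $I$. A step from $z$ to $z'$
within $\Theta_k$ has $P_kg(z)=P_kg(z')$, and so $(g(z)-g(z'))^2\le2\Sigma$. Any two
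elements of $S$ are fewer than $|S|$ steps apart. Hence $(g-Q_Ig)(z)^2\le2|S|^2\Sigma$ for
each $z\in S$. Sum over $z$ and over $S$.
\end{proof}

\begin{lem}\label{lem:LSI}
Consider an $L$-bounded scan for which every interval $I\ne V$ with at least $N_0$ sites
is linked. Then $\Ent f\le K\Dir(\sqrt f)$ for all $f\ge0$, with $K=K(H,L,N_0)$, provided
$n$ is large in terms of $H$ and $N_0$.
\end{lem}

\begin{proof}
Let $R=\max(R_0,N_0)$, $n>3R$ and $g=\sqrt f$. If $\mu$ is uniform on at most $q^{3R}$ points
and $\mu[f]>0$, then, with the maximum taken over those points,
\[
\Ent_\mu f\le\frac{\Var_\mu(g^2)}{\mu[g^2]}\le\frac{4\max g^2}{\mu[g^2]}\,\Var_\mu g
\le4q^{3R}\,\Var_\mu g.
\]
So $\Ent_If\le4q^{3R}\|g-Q_Ig\|^2$ when $R\le|I|\le3R$. By Lemma~\ref{lem:compare}, the
hypothesis of Lemma~\ref{lem:recursion} holds with
$e_i=8q^{12R}\sum_{k:\,i\in\Theta_k}\|g-P_kg\|^2$. Therefore
$\Ent f\le16q^{12R}L\,\Dir(g)$.
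\end{proof}

To show that intervals are linked we store backtracks at one end. Fix a neighbour $c^*$
of each colour $c$. If the walk $u$ ends at $c$ and $N-|u|$ is even and non-negative, let
$u^{[N]}$ be the walk of length $N$ that follows $u$ and then goes back and forth between
$c$ and $c^*$. We write $uv$ for concatenation and $v^{-1}$ for reversal.

\begin{lem}\label{lem:pad}
If $v$ is obtained from $u$ by deleting a backtrack, then $u^{[N]}$ and $v^{[N]}$ are joined
by $1$-moves.
\end{lem}

\begin{proof}
If the backtrack $cdc$ is followed by the colour $e$, the $1$-move $cdce\to cece$ replaces
it by the backtrack $ece$, one position further along $v$. Repeat until the backtrack is
at the end of $v$, and then recolour its middle vertex.
\end{proof}

\begin{lem}\label{lem:end}
For any scan, every interval $I\ne V$ that contains $1$ or $n$ is linked.
\end{lem}

\begin{proof}
By symmetry let $I=[1,N]$, and let $c=x_{N+1}$. Write the walk on $[1,N+1]$ as $u^{[N]}$,
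where at first $|u|=N$. If $|u|\ge2$, give site $1$ the colour of site $3$. This creates a
backtrack, and Lemma~\ref{lem:pad} shortens $u$ by two. We end with $|u|\le1$, and if
$|u|=1$ we give site $1$ the colour $c^*$. The resulting colouring of $I$ depends only on
$c$ and $N$.
\end{proof}

\begin{lem}\label{lem:linked}
If all blocks have at least $q-1$ sites, then every interval $I\ne V$ with at least $6q$
sites is linked.
\end{lem}

\begin{proof}
We first claim that for any sites $a<b$, with $N=b-a$, steps in $[a+1,b-1]$ bring the walk
on $[a,b]$ to the form $u^{[N]}$ where $u$ repeats no colour.

Suppose we have reached $u^{[N]}$ and $u$ does repeat a colour. Let $z_0\dots z_{2r}$ be a
shortest closed subwalk of $u$ of positive length. The colours $z_0,z_2,\dots,z_{2r-2}$ are
distinct and lie in one class, so $r\le q$. If $r=1$ this subwalk is a backtrack. If
$r\ge2$, take a block containing the site of $z_r$. It has at least $r-1$ sites, so it
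contains the sites of $z_{j+1},\dots,z_{j+r-1}$ for some $j\in[1,r-1]$. In one step we
recolour these sites with $z_{j-1},\dots,z_{j-r+1}$, taking indices modulo $2r$. The walk now
goes from $z_j$ to $z_{j+r}$ by the other half of the cycle, and it contains the backtrack
$z_{j-1}z_jz_{j-1}$. In both cases Lemma~\ref{lem:pad} shortens $u$ by two, and the claim
follows.

By Lemma~\ref{lem:end} we may assume that $I=[a+1,b-1]$ with $a,b\in V$. By the claim it
remains to join $u^{[N]}$ to $v^{[N]}$, where $u$ and $v$ have the same ends and lengths less
than $2q$. The walk $uv^{-1}v$ has length less than $6q\le N$, and reduces to $u$ by deleting
backtracks. So Lemma~\ref{lem:pad} joins $u^{[N]}$ to $(uv^{-1}v)^{[N]}$. Now apply the claim
to the sites occupied by $uv^{-1}$. This walk is closed, so it becomes a string of
backtracks. Removing these by Lemma~\ref{lem:pad} gives $v^{[N]}$.
\end{proof}

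\begin{proof}[Proof of Theorem~\ref{thm:q}(a)]
Lemma~\ref{lem:linked} gives the hypothesis of Lemma~\ref{lem:LSI} with $N_0=6q$. Now apply
Lemma~\ref{lem:scan}(a).
\end{proof}

\section{$H$-colourings of the path with blocks of any size}\label{sec:any}

We now fix $\ell$, drop it from the words ``homotopic'' and ``taut'', and prove the upper
bounds of Theorem~\ref{thm:tri}. Even in type~I, two walks with the same ends need not be
homotopic, and then long intervals need not be linked. We remove this obstacle by running
the chain on a covering graph. For $\ell=1$ it is the square cover of~\cite{GHO}.

Fix a colour $o\in C_1$. The vertices of $\tH$ are the homotopy classes $[w]$ of walks
starting at $o$. Let $p[w]$ be the last colour of $w$. For each neighbour $d$ of $p[w]$, join
$[w]$ to the class of the walk $w$ extended by $d$. This relation is symmetric, because
backtracks may be deleted. The graph $\tH$ is connected and bipartite, with classes
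$p^{-1}(C_1)$ and $p^{-1}(C_2)$. The homomorphism $p$ is bijective on each neighbourhood. So a
walk in $H$ has a unique lift to $\tH$ once one of its vertices is lifted, and backtracks lift
to backtracks.

\begin{lem}\label{lem:cover}
\begin{enumerate}[(a)]
\item An $\ell$-move on a walk in $H$ lifts to an $\ell$-move, within the same interval of
positions, on any lift of that walk.
\item Any two walks in $\tH$ with the same ends are homotopic in $\tH$.
\item $\tH$ is infinite if and only if $H$ has type III.
\item Let $\Theta\ne V$ be an interval with at most $\ell$ sites, and let $\tilde x$ be a lift of
$x\in\Omega$. Then $p$ maps the $\tH$-colourings that agree with $\tilde x$ outside $\Theta$
bijectively to the $H$-colourings that agree with $x$ outside $\Theta$.
\end{enumerate}
\end{lem}

\begin{proof}
The lift of $u$ from $[w]$ has $[wu']$ as its $i$th vertex, where $u'=u_0\dots u_i$. If $i$
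comes before the interval of a move then $u'$ is unchanged, and if it comes after then $u'$
undergoes an $\ell$-move. This proves (a).

If the lifts of $u$ and $v$ from $[w]$ end together, then $wu$ and $wv$ are homotopic.
Prepending $w^{-1}$ shows that $u$ and $v$ are homotopic, and this homotopy lifts by (a). This
proves (b). It also shows that the classes of walks from any one colour inject into the vertex
set of $\tH$, which gives (c).

In (d) the map is injective by uniqueness of lifts. It is surjective by (a) if $\Theta$ contains
neither $1$ nor $n$. Otherwise we lift outwards from the one site adjacent to $\Theta$.
\end{proof}

Suppose $H$ has type I or II, so that $\tH$ is finite. All fibres of $p$ have the same size, since
$H$ is connected. Hence the uniform distribution for $\tH$ projects to $\pi$. By (d), each update
of a block of $\ell$ sites for $\tH$ projects to the same update for $H$. Projection does not
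increase total variation distance, so an upper bound on the mixing time for $\tH$ is also one for
$H$. By (a), a taut walk of $\tH$ projects to a taut walk, so $\tH$ has type~I if $H$ does.

\emph{For the rest of this section we replace $H$ by $\tH$}, and enlarge $q$ accordingly. Thus any
two walks in $H$ with the same ends are homotopic. We fix an $\ell$-scan, and note that an
$\ell$-move of the walk on $[a,b]$ is a step in $[a+1,b-1]$.

Let $D$ be the diameter of $H$. There are finitely many walks of length at most $D+1$. So we can
choose $M$ such that any two of them with the same ends are joined by a homotopy through walks of
length at most $2M$. Call a walk \emph{loose} if it contains $M$ \emph{disjoint} backtracks, meaning
that no two of them share a step of the walk.

\begin{lem}\label{lem:loose}
Any two loose walks with the same ends and the same length $N$ are joined by $\ell$-moves.
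\end{lem}

\begin{proof}
By Lemma~\ref{lem:pad} we may take the walks to be $u^{[N]}$ and $v^{[N]}$ with $|u|=|v|=N-2M$. As
long as $|u|>D$, replace the first $D+1$ steps of $u$ by a shortest path, which shortens $u$. Do the
same for $v$, and then join the two resulting walks, which have length at most $D$. By the choice of
$M$ this gives a homotopy from $u$ to $v$ through walks $w$ of length at most $N$. Replace each such
$w$ by $w^{[N]}$. An $\ell$-move remains an $\ell$-move, and by Lemma~\ref{lem:pad} an insertion or
deletion becomes a sequence of $1$-moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(i)]
Let $T$ be the greatest length of a taut walk. If $u$ is not taut, $\ell$-moves create a backtrack in
it, and Lemma~\ref{lem:pad} applies. So $\ell$-moves bring any walk of length $N$ to the form
$u^{[N]}$ with $|u|\le T$. This walk is loose if $N\ge T+2M$. By Lemmas~\ref{lem:loose}
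and~\ref{lem:end}, every interval $I\ne V$ with at least $T+2M$ sites is linked. Now apply
Lemmas~\ref{lem:LSI} and~\ref{lem:scan}(a).
\end{proof}

In type~II there are arbitrarily long walks that cannot be made loose, but they are rare. The next
lemma holds for every finite connected bipartite graph $H$ of diameter $D$, and we use it again in
Section~\ref{sec:lower}.

\begin{lem}\label{lem:many}
Let $a<b$ be sites and $x\in\Omega$. Under $P_{[a+1,b-1]}(x,\cdot)$, the largest number of disjoint
backtracks in the walk on $[a,b]$ stochastically dominates a binomial variable with
$\lfloor(b-a)/(D+1)\rfloor$ trials and success probability $q^{-D}$.
\end{lem}

\begin{proof}
Cut the walk into pieces of length $D+1$ and a remainder, and condition on the colours at the cuts.
The pieces are then independent, and each is uniform on at most $q^D$ walks. One of these is
$u^{[D+1]}$ with $u$ a shortest path, and it contains a backtrack.
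\end{proof}

From this we derive a spectral gap. The situation resembles that of kinetically constrained
models~\cite{CMRT}, with loose stretches acting as facilitating sites. The proof follows the
martingale method of Nachtergaele~\cite{Nach}.

\begin{lem}\label{lem:gap}
$\Var f\le K\Dir(f)$ for every function $f$.
\end{lem}

\begin{proof}
Let $\delta=1/96$. Choose $R\ge r_0$ so large that $\kappa^R\le\delta$ and that, in
Lemma~\ref{lem:many} with $b-a=R$, the walk is loose with probability at least $1-\delta$. Let
$s=\lceil n/R\rceil$ and $n_i=\min(iR,n)$. Let $E_i=P_{[1,n_i]}$, with $E_0$ the identity, and put
$d_i=(E_{i-1}-E_i)f$. The $d_i$ are orthogonal and $\Var f=\sum_{i=1}^s\|d_i\|^2$. Define
\[
I_1=[1,n_1],\qquad I_i=[n_{i-2}+2,\,n_i]\quad(2\le i\le s),\qquad Q_i=Q_{I_i}.
\]
By Lemma~\ref{lem:end}, $d_1=f-Q_1f$. We claim that
\begin{equation}\label{eq:angle}
\|Q_id_i\|\le\tfrac14\|d_i\|\qquad(2\le i\le s).
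\end{equation}

Let $G$ be the event that the walk on $[n_{i-2}+1,n_{i-1}+1]$ is loose. The interior of this interval
lies in both $I_i$ and $[1,n_{i-1}]$. So $P_{I_i}(x,G)\ge1-\delta$ and $E_{i-1}(x,G)\ge1-\delta$ for all
$x$. Two colourings in $G$ that agree outside $I_i$ lie in the same $I_i$-class, by
Lemma~\ref{lem:loose} if $i<s$ and by Lemma~\ref{lem:end} if $i=s$. Hence for $y\in G$ the distribution
$Q_i(y,\cdot)$ is $P_{I_i}(y,\cdot)$ conditioned on an event of probability at least $1-\delta$, and
\[
\dtv\bigl(Q_iE_{i-1}(y,\cdot),\,P_{I_i}E_{i-1}(y,\cdot)\bigr)\le\delta .
\]
Next compare $P_{I_i}E_{i-1}(y,\cdot)$ with $E_i(y,\cdot)$. Both keep the colours beyond $n_i$, and both
fill $[1,n_{i-1}]$ uniformly given the rest. Their distance is therefore the distance between their
marginals on $[n_{i-1}+1,n_i]$. The first marginal is obtained from $E_i(y,\cdot)$ by conditioning on
the colours of $[1,n_{i-2}+1]$. By Lemma~\ref{lem:spatial} the distance is at most $\kappa^R\le\delta$.

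Drawing $y$ from $E_{i-1}(x,\cdot)$, we conclude that $E_{i-1}Q_iE_{i-1}(x,\cdot)$ is within $3\delta$ of
$E_i(x,\cdot)$ for every $x$. The symmetric matrix $E_{i-1}Q_iE_{i-1}-E_i$ thus has absolute row sums,
and hence operator norm, at most $6\delta=1/16$. Since $E_{i-1}d_i=d_i$ and $E_id_i=0$,
\[
\|Q_id_i\|^2=\langle d_i,(E_{i-1}Q_iE_{i-1}-E_i)d_i\rangle\le\tfrac1{16}\|d_i\|^2,
\]
which is \eqref{eq:angle}.

Neither $d_i$ nor the set of available steps in $I_i$ depends on the colours of $[1,n_{i-2}]$, so
$E_{i-2}Q_id_i=Q_id_i$. Also $E_iQ_id_i=E_id_i=0$. It follows that
\[
\|d_i\|^2=\langle f,d_i\rangle=\langle f-Q_if,d_i\rangle+\langle f,Q_id_i\rangle
=\langle f-Q_if,d_i\rangle+\langle d_{i-1}+d_i,Q_id_i\rangle .
\]
By \eqref{eq:angle},
\[
\|d_i\|\le\|f-Q_if\|+\tfrac14\bigl(\|d_{i-1}\|+\|d_i\|\bigr),
\]
and this also holds for $i=1$ with $d_0=0$. The triangle inequality in $\mathbb R^s$ now gives
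$\Var f\le4\sum_i\|f-Q_if\|^2$. Each $I_i$ has at most $2R$ sites, and each block meets at most $2\ell$
of them. Lemma~\ref{lem:compare} completes the proof.
\end{proof}

The upper bound in Theorem~\ref{thm:tri}(ii) follows from Lemmas~\ref{lem:gap} and~\ref{lem:scan}(b).

\section{Lower bounds for $H$-colourings of the path}\label{sec:lower}

We return to an arbitrary finite connected bipartite $H$, with $\tH$ its cover. We start with type~II.
A taut colouring can acquire backtracks only from the ends of the path, and we show that they travel
inwards at bounded speed in any order.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tri}(ii)]
Subwalks of taut walks are taut, so $\Omega$ contains a taut colouring. Start there, with markers at
$a=1$ and $b=n$. When an update changes the colour of site $a$, move that marker to $a+\ell$. When an
update changes the colour of site $b$, move that marker to $b-\ell$. Stop the markers once their total
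displacement exceeds $n/4$. Until then the walk on $[a,b]$ is taut. Indeed, an update that changes
neither end acts on this walk as an $\ell$-move or not at all, and an update that changes an end does
not meet the new interval.

An update leaves the colouring unchanged with probability at least $q^{-\ell}$, and each site lies in at
most $\ell$ blocks. So at the start of a scan, and just after each of its jumps, a marker has conditional
probability at least $q^{-\ell^2}$ of staying put for the rest of the scan. The expected total
displacement after $t$ scans is therefore at most $2\ell q^{\ell^2}t$. If $t\le n/(32\ell q^{\ell^2})$,
Markov's inequality shows that with probability at least $3/4$ the middle third of the path contains no
backtrack. By Lemma~\ref{lem:many} this event has probability $o(1)$ under $\pi$.
\end{proof}

For type~III we use distance in $\tH$ as a height function. We bound its movement by the exponential
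weight method of Davies~\cite{Dav}, which gives an estimate of Varopoulos--Carne type~\cite{Car,Var} for
an arbitrary sequence of updates.

\begin{lem}\label{lem:slow}
Suppose $H$ has type III for block size $\ell$. There are $x^0\in\Omega$ and $B\subseteq\Omega$ with
$\pi(B)=1-o(1)$ such that $P(x^0,B)\le e^{-n}$ whenever $P$ is a product of at most $\gamma n^3$ heat-bath
updates of intervals with at most $\ell$ sites.
\end{lem}

\begin{proof}
For a walk $w$ let $\rho(w)$ be the least length of a walk homotopic to $w$. By Lemma~\ref{lem:cover}(a)
and~(b), this is the distance in $\tH$ between the ends of any lift of $w$. Let $s=\lfloor n/3\rfloor$ and
\[
F(x)=\sum_{i=1}^s\rho(x_i\dots x_{n+1-i}).
\]
The graph $\tH$ is infinite, connected and of bounded degree. So it contains a shortest path with $n$
vertices that starts in $p^{-1}(C_1)$. Let $x^0$ be its image. Every subwalk $w$ of $x^0$ has
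$\rho(w)=|w|$. Under $\pi$, by Lemma~\ref{lem:many}, the walk $x_s\dots x_{n+1-s}$ has linearly many disjoint
backtracks with probability $1-o(1)$, and these can be deleted in every term of $F$. So for some constant
$\gamma_1>0$ and $\Delta=\gamma_1n^2$, the set $B=\{x:F(x)\le F(x^0)-\Delta\}$ has $\pi(B)=1-o(1)$.

Let $x$ and $y$ agree outside an interval $\Theta$ with at most $\ell$ sites. By Lemma~\ref{lem:cover}(d)
they have lifts that agree outside $\Theta$. At each site of $\Theta$ these lifts are at distance at most
$2\ell$. Each site is an end of at most one term of $F$, so $|F(x)-F(y)|\le\beta$, where $\beta=2\ell^2$.

For $\theta>0$ the operator $e^{\theta F}P_\Theta e^{-\theta F}$ is a direct sum of operators of rank one,
one for each measure $\mu=P_\Theta(x,\cdot)$. By Hoeffding's lemma each of these has norm
\[
\bigl(\mu[e^{2\theta F}]\,\mu[e^{-2\theta F}]\bigr)^{1/2}\le e^{\theta^2\beta^2/2}.
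\]
If $P$ is a product of $T\ge1$ updates, it follows that
\[
\sqrt{\pi(x^0)}\,e^{\theta F(x^0)}P(x^0,B)\le\|e^{\theta F}P\1_B\|
\le e^{T\theta^2\beta^2/2}\|e^{\theta F}\1_B\|
\le e^{T\theta^2\beta^2/2+\theta(F(x^0)-\Delta)}.
\]
Taking $\theta=\Delta/(T\beta^2)$ gives $P(x^0,B)\le q^{n/2}\exp(-\gamma_1^2n^4/(2T\beta^2))$. This is at
most $e^{-n}$ if $T\le\gamma n^3$ and $\gamma$ is small.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tri}(iii) and~\ref{thm:q}(b)]
An $L$-bounded scan has at most $Ln$ blocks. So if $H$ has type~III for block size $\ell$, and all blocks
have at most $\ell$ sites, Lemma~\ref{lem:slow} gives $\Mix(\M,1/4)\ge\gamma n^2/L$. This proves
Theorem~\ref{thm:tri}(iii).

For Theorem~\ref{thm:q}(b) take the path on $q$ vertices with a loop at each end. Its product with $K_2$ is
the cycle of length $2q$. Let $\ell=q-2$, and count the clockwise steps of a walk minus its anticlockwise
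steps. An $\ell$-move replaces a subwalk of length at most $q-1$ by another with the same ends. It changes
the count by a multiple of $2q$ and by at most $2q-2$, hence not at all. Backtracks do not affect the count
either. The count takes infinitely many values, so the graph has type~III.
\end{proof}

It remains to prove the logarithmic lower bound. We show that the initial colour of one site and the final
colour of a suitable nearby site are exactly as correlated as those two sites are under $\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
After the reduction to the bipartite case, $H$ is not complete bipartite. Its biadjacency matrix then has
rank at least two, so $A$ has an eigenvalue $\nu\in(0,\lambda)$, with a unit eigenvector $\varphi$. Changing
signs on $C_2$ turns $\varphi$ and $\psi$ into eigenvectors for $-\nu$ and $-\lambda$. By orthogonality, the sums
of $\varphi\psi$, $\varphi^2$ and $\psi^2$ over either class are $0$, $1/2$ and $1/2$. Let $\chi=\varphi/\psi$. For
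sites $i,j$ between $n/4$ and $3n/4$, and $c$ in the class of site $i$, \eqref{eq:PF} gives
\[
\pi(x_i=c,\,x_j=d)=2\lambda^{-|i-j|}\psi(c)A^{|i-j|}(c,d)\psi(d)+O(\kappa_0^{n/4}).
\]
Hence
\begin{equation}\label{eq:corr}
\pi[\chi(x_i)]=O(\kappa_0^{n/4}),\qquad
\pi[\chi(x_i)\chi(x_j)]=(\nu/\lambda)^{|i-j|}+O(\kappa_0^{n/4}).
\end{equation}
Let $t=\lfloor\gamma\log n\rfloor$ and $r=2tL$, with $\gamma$ so small that $(\nu/\lambda)^r\ge n^{-1/8}$ and
$q^{-L^2t}\ge n^{-1/4}$. Draw $X$ from $\pi$ and let $Y$ be the result of $t$ scans from $X$. We implement each
update as a function of the colours on and next to its block and of its own independent randomness. Since
$P_k(x,x)\ge q^{-L}$, this randomness can include a coin that, with probability $q^{-L}$, \emph{skips} the update.

A \emph{chain from $i$ to $j$} is a sequence of updates, increasing in time, in which consecutive blocks touch,
the first block contains $i$ and the last contains $j$. We claim that for any two sites at distance $r$ there is
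no chain in at least one of the two directions. Suppose first that the left ends are non-decreasing. Along a chain
the left end can then decrease only on passing to a later scan, and by at most $L$ each time. So a chain from $i$
to $j$ has $j>i-tL$. Suppose instead that the blocks are disjoint. Then at least $2t$ boundaries between blocks
separate the two sites. Each boundary has one direction in which a chain can cross it only by passing to a later
scan. One direction occurs at least $t$ times, and a chain passes to a later scan at most $t-1$ times. This proves
the claim.

Suppose there is no chain from $i$ to $j$. Starting from $X$, perform only the updates that begin a chain to $j$,
with the same randomness, and call the result $Y'$. This is a fixed list of updates, so $Y'$ has law $\pi$. None of
their blocks contains $i$, so $Y'_i=X_i$. By induction on time each of them reads the same colours as in the full
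run, so $Y'_j=Y_j$. Thus $(X_i,Y_j)$ is distributed as $(x_i,x_j)$ under $\pi$.

Choose $s=\lfloor\sqrt n/10\rfloor$ such pairs $(i_k,j_k)$ in the middle half of the path, with $|i_k-j_k|=r$ and
with successive pairs spaced $\lceil4\sqrt n\rceil$ apart. Let $Z_k=\chi(X_{i_k})\chi(Y_{j_k})$ and
$Z=s^{-1}\sum_kZ_k$. By \eqref{eq:corr} the mean of $Z$ is at least $(1-o(1))n^{-1/8}$.

Call a site a \emph{wall} if all of the at most $Lt$ updates containing it are skipped. This has probability at
least $n^{-1/4}$, independently for sites spaced $L$ apart. So with probability $1-o(1/n)$ there is a wall on each
side of $j_k$ within distance $\sqrt n$. Between two walls the colours evolve without reference to the outside.
Hence, except with probability $o(1/n)$, $Z_k$ equals a bounded function of the colours of $X$ within $\sqrt n$ of
$j_k$ and of the randomness of the updates meeting that window. The windows are at least $\sqrt n$ apart. By
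Lemma~\ref{lem:spatial}, distinct $Z_k$ have covariance $O(1/n)$, so $Z$ has variance $O(n^{-1/2})$.

If instead $X$ and $Y$ are independent samples from $\pi$, then \eqref{eq:corr} shows that $Z$ has second moment
$O(n^{-1/2})$. By Chebyshev's inequality the event $Z>n^{-1/8}/2$ has probability $1-o(1)$ in the first experiment
and $o(1)$ in the second. The distance between the two laws of $(X,Y)$ is
$\sum_x\pi(x)\dtv(P^t(x,\cdot),\pi)$, where $P$ is the transition matrix of $\M$. Therefore $\Mix(\M,1/4)>t$.
\end{proof}

\section{$H$-colourings of the path with random updates}\label{sec:random}

The chain $\Mrnd$ has transition matrix $P=m^{-1}\sum_kP_k$, where the sum is over the $m=n-\ell+1$ blocks of an
$\ell$-scan. The estimates above apply to it with little change.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For the upper bounds we pass to $\tH$ as in Section~\ref{sec:any}. There we proved $\Phi(f)\le K\Dir(f^\alpha)$, with
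$(\Phi,\alpha)=(\Ent,1/2)$ in type~I and $(\Phi,\alpha)=(\Var,1)$ in type~II. By convexity and \eqref{eq:drop}, every
density $f$ satisfies
\[
\Phi(Pf)\le\frac1m\sum_k\Phi(P_kf)\le\Phi(f)-\frac1m\Dir(f^\alpha)\le\Bigl(1-\frac1{Km}\Bigr)\Phi(f).
\]
As at the end of the proof of Lemma~\ref{lem:scan}, this gives $O(n\log n)$ and $O(n^2)$ steps respectively.

For the lower bound in type~II we use the markers of Section~\ref{sec:lower}. In one step each marker jumps with
probability at most $\ell/m$, so the expected total displacement after $T$ steps is at most $2\ell^2T/m$. If
$T\le nm/(32\ell^2)$, then with probability at least $3/4$ the middle third has no backtrack, and the chain has not
mixed. In type~III we condition on the sequence of blocks and apply Lemma~\ref{lem:slow}.

Finally, if $\ell\ge q-1$ then Theorem~\ref{thm:q}(a) applies to $\ell$-scans, so by Theorem~\ref{thm:tri} the graph
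has type~I.
\end{proof}

\end{document}
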